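\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb,dsfont}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\w}{\widehat}
\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sm}{\mathrm{softmax}}
\newcommand{\pen}{\mathrm{pen}}

\title{A short proof of the risk bound for empirical risk minimization in multiclass classification of S.D.E. paths}
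\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Denis and Ella-Mintsa bounded the excess risk of a classifier of discretely observed diffusion paths, obtained by minimizing the empirical $L_2$ risk over spline models of the drift and diffusion coefficients. We give a short and self-contained proof of their theorem. It rests on one moment inequality, which says that a score depends on its integrands in a Lipschitz way. With exponent $2$, this inequality controls the spline, truncation and discretization errors together. With a large exponent, it reduces the estimation error to a finite grid. The estimator is unchanged and no assumption is added. The bound holds for every sampling step, and its factor $\log^6(N)$ becomes $\log^2(N)$. The rates over H\"older classes and the oracle inequality for the adaptive classifier follow in a few lines.
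\end{abstract}

{\bf Keywords.} Multiclass classification, Empirical risk minimization, Diffusion process, Moment inequality.

\section{Introduction}

Diffusion processes are a common model for functional data recorded over time. In the associated classification problem, a label $Y\in\{1,\ldots,K\}$ selects the drift of a stochastic differential equation (s.d.e.)
\begin{equation}\label{eq:model}
dX_t=b_Y^*(X_t)\,dt+\sigma^*(X_t)\,dW_t,\qquad t\in[0,1],\quad X_0=0.
\end{equation}
The path is recorded with time step $1/n$, and $Y$ has to be predicted. The coefficients are unknown, and $N$ labeled paths are available.

\citet{DE25} apply empirical risk minimization (E.R.M.) with the square loss to this problem. They model the drifts and $\sigma^{*2}$ by splines with $D_1$ and $D_2$ pieces respectively. Their main theorem (Theorem~3.1 there) states that, if $1/n=\mathrm O(1/N)$, the expected excess $L_2$ risk is at most
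\begin{equation}\label{eq:DE}
C\left(\log^6(N)\left(\frac1{D_1^2}+\frac1{D_2^2}\right)+\frac{(D_1+D_2)\log(N)}N+\frac1n\right).
\end{equation}
Their consistency result and their rates of convergence come from this theorem and its proof. The purpose of this paper is to prove it more simply.

\subsection{Related works}

The classification problem \eqref{eq:model} was studied by \citet{Cadre} for two classes and the $0$--$1$ loss. \citet{DDM20} express the multiclass Bayes rule as a softmax of Girsanov functionals. Plug-in classifiers are analyzed by \citet{DDET24} and, more recently, by \citet{EM25,EM26}, \citet{ZFL26} and \citet{MR26}. These works concern other estimators, and the original proof of \eqref{eq:DE} is the only one that we know.

That proof treats the discretization, the weights and the bias separately, and splits the bias into three integrals. It imports a discretization lemma from \citet{DDM20}, and a spline lemma and an exit probability estimate from \citet{DDET24}. The weights are handled on a good event by Hoeffding's inequality. The estimation error is recentered at an auxiliary oracle. It is then bounded through covering numbers of Euclidean balls, two separate comparisons with a net, Bernstein's inequality and an integration of tails.

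The general tools used below are classical. Comparing the excess risk with twice its empirical version is standard \citep[Chapter~11]{GKKW}, and is also the first step of \citet{DE25}. Like them and \citet{DDET24}, we use the Lipschitz property of the softmax to pass from scores to stochastic integrals. Chaining that starts from an exponential moment bound on a finite set appears in \citet{LRS15} and, in the form closest to ours, in \citet{BGS16}. Chaining with moments is the method of Kolmogorov's continuity theorem; see \citet{Pisier}. We need only a simple special case, which we prove directly.

\subsection{Main contribution}

Our contribution is an argument in which most of the steps listed above disappear.
\begin{enumerate}
\item[i)] One stability inequality in $L^q$ (Lemma~\ref{lem:stab}) serves both halves of the proof. With $q=2$, it compares a discretized spline score directly with the continuous-time score. A single pointwise bound then covers the bias, the truncation and the discretization.
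\item[ii)] The error due to the weights is at most four times a chi-square distance, whose mean is exactly $(K-1)/N$. No good event is needed.
\item[iii)] For the estimation error, we expand the spline coefficients in base $N$ and apply the same stability inequality with a large $q$. Counting digits replaces the covering numbers. There is no auxiliary oracle, no pathwise estimate and no tail integration.
\end{enumerate}
Beyond textbook stochastic calculus and the basic properties of $B$-splines, the only result quoted in the proof of the main theorem is the Burkholder--Davis--Gundy inequality.

The argument also gives slightly more than \eqref{eq:DE}. The factor $\log^6(N)$ becomes $\log^2(N)$, the constant does not depend on the law of $Y$, and $n$ is arbitrary. The last point matters for \eqref{eq:DE} itself. The original proof discards terms containing $n\exp(-c\log^2(N))$ and $\sqrt n\,\varepsilon$, where $\varepsilon$ is the radius of the net. As written, it therefore needs an upper bound on $n$ that the statement does not impose.

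\subsection{Outline of the paper}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:erm} describes the procedure and states the main theorem. Sections~\ref{sec:rates} and~\ref{sec:adapt} give the consequences for rates and adaptation, and Section~\ref{sec:disc} concludes. The proofs are in the Appendix; that of the main theorem is Appendix~\ref{app:main}, together with Lemma~\ref{lem:stab}.

\paragraph*{Notations.}
We write $[K]=\{1,\ldots,K\}$ and $x_+=\max(x,0)$. The Euclidean, $\ell^1$ and $\ell^\infty$ norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. For a random vector $V$, we set $\|V\|_q=(\E|V|^q)^{1/q}$. Given a probability vector $\p$ and $\mathbf x\in\R^K$, the vector $\sm^{\p}(\mathbf x)$ has coordinates $p_ke^{x_k}/\sum_ip_ie^{x_i}$.

The constants $C$ and $N_0\ge3$ may increase from line to line. Unless stated otherwise, they depend only on $K$, on $\max_k|b_k^*(0)|$, and on the quantities $L_0,c_0,c_1,M$ introduced below.

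\section{Model and assumptions}\label{sec:model}

The setting is that of \citet{DE25}.

\subsection{Multiclass setup for S.D.E. paths}

Let $K\ge2$. The label $Y\in[K]$ has law $\p^*$ and is independent of the Brownian motion $W$. The process $X$ solves \eqref{eq:model}, and we observe $\bar X=(X_{i\Delta_n})_{0\le i\le n}$, where $\Delta_n=1/n$. The learning sample is $\mathcal D_N=\{(\bar X^j,Y_j),\ j\in[N]\}$, where the $(X^j,Y_j)$ are independent copies of $(X,Y)$.

A classifier $g$ has risk $R(g)=\P(g(X)\ne Y)$. This risk is minimized by the Bayes classifier $g^*$, which selects an index $k$ maximizing $\pi_k^*=\P(Y=k\mid X)$.

\subsection{Main assumptions}

The following assumptions are in force throughout.

\begin{assumption}\label{ass:p}
For each $k\in[K]$, $p_k^*>0$.
\end{assumption}

\begin{assumption}\label{ass:lip}
The functions $b_1^*,\ldots,b_K^*$ and $\sigma^{*2}$ are $L_0$-Lipschitz, and $0<c_0\le\sigma^*\le c_1$.
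\end{assumption}

\begin{assumption}[Novikov's condition]\label{ass:nov}
For each $k\in[K]$,
\[
\E\exp\left(\frac12\int_0^1\frac{b_k^{*2}}{\sigma^{*2}}(X_t)\,dt\right)<\infty .
\]
\end{assumption}

Under Assumption~\ref{ass:lip}, $\sigma^*$ is Lipschitz too. Hence \eqref{eq:model} has a unique strong solution, and $\sup_{t\le1}\|X_t\|_q<\infty$ for every $q\ge2$ \citep[Chapter~5]{KS}.

\subsection{The square loss}

Let $Z=(2\one_{\{Y=k\}}-1)_{k\in[K]}$ and $\h^*=(2\pi_k^*-1)_{k\in[K]}=\E[Z\mid X]$. A score function $\h$ maps paths to $\R^K$, and the classifier $g_\h$ returns the index of a largest coordinate of $\h$. The $L_2$ risk is $R_2(\h)=\E|Z-\h(X)|^2$. By orthogonality, the excess $L_2$ risk is
\begin{equation}\label{eq:excess}
\cE(\h):=R_2(\h)-R_2(\h^*)=\E|\h(X)-\h^*(X)|^2 .
\end{equation}
When $\h$ depends on the data, this expectation is taken over an independent pair $(X,Y)$ only. The next two facts are known; their short proofs are recalled in Appendix~\ref{app:tech}.

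\begin{prop}[\citealp{DDM20}]\label{prop:bayes}
We have $\pi^*=\sm^{\p^*}(\F^*)$, where
\[
F_k^*=\int_0^1\frac{b_k^*}{\sigma^{*2}}(X_t)\,dX_t-\frac12\int_0^1\frac{b_k^{*2}}{\sigma^{*2}}(X_t)\,dt .
\]
\end{prop}

\begin{prop}[\citealp{Zhang}]\label{prop:zhang}
Every score function satisfies $R(g_\h)-R(g^*)\le\sqrt{\cE(\h)/2}$.
\end{prop}

\section{E.R.M. procedure}\label{sec:erm}

\subsection{Set of score functions}

Given functions $\bb=(b_1,\ldots,b_K)$ and $\sigma^2>0$, let $\bar\F_{\bb,\sigma^2}$ be the vector with coordinates
\[
\bar F^k_{\bb,\sigma^2}=\sum_{i=0}^{n-1}\frac{b_k}{\sigma^2}(X_{i\Delta_n})\,(X_{(i+1)\Delta_n}-X_{i\Delta_n})-\frac{\Delta_n}2\sum_{i=0}^{n-1}\frac{b_k^2}{\sigma^2}(X_{i\Delta_n}).
\]
For a probability vector $\p$, set $\h_{\bb,\sigma^2,\p}=2\,\sm^{\p}(\bar\F_{\bb,\sigma^2})-(1,\ldots,1)$.

\paragraph*{Space of approximations.}
Fix a degree $M\ge1$ and put $A=\log(N)$. For $D\ge1$, the knots are $u_\ell=-A+2A\ell/D$ for $0\le\ell\le D$, completed by $u_\ell=-A$ for $\ell<0$ and $u_\ell=A$ for $\ell>D$. The associated $B$-splines $B_{-M},\ldots,B_{D-1}$ satisfy
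\begin{equation}\label{eq:spline}
B_\ell\ge0,\qquad \sum_\ell B_\ell=\one_{[-A,A]},\qquad B_\ell=0\ \text{ outside }[u_\ell,u_{\ell+M+1}]
\end{equation}
\citep[Chapter~14]{GKKW}. The drifts and $\sigma^{*2}$ are modeled respectively in
\[
\cS_D=\Big\{\sum_\ell a_\ell B_\ell:\ \sum_\ell a_\ell^2\le(D+M)A^3\Big\},\qquad
\widetilde\cS_D=\big\{\max(s,1/A):\ s\in\cS_D\big\}.
\]

\subsection{Procedure}

Let $\w\p$ be the vector of class frequencies in a second sample of $N$ labels, independent of $\mathcal D_N$. Define
\[
\w{\mathbf H}_{D_1,D_2}=\big\{\h_{\bb,\sigma^2,\w\p}:\ \bb\in\cS_{D_1}^K,\ \sigma^2\in\widetilde\cS_{D_2}\big\},\qquad
\w R_2(\h)=\frac1N\sum_{j=1}^N|Z^j-\h(X^j)|^2 .
\]
On this set, $\w R_2$ involves only the discrete observations. It is a continuous function of the spline coefficients, which range over a compact set. The estimator $\w\h=\w\h_{D_1,D_2}$ is any measurable minimizer of $\w R_2$ over $\w{\mathbf H}_{D_1,D_2}$, and $\w g=g_{\w\h}$.

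\subsection{A general consistency result}

Let $\delta$ be the smallest number for which there exist $\bar b_1,\ldots,\bar b_K\in\cS_{D_1}$ and $\bar s\in\cS_{D_2}$ such that
\begin{equation}\label{eq:delta}
\max_k|\bar b_k-b_k^*|\le\delta\quad\text{and}\quad|\bar s-\sigma^{*2}|\le\delta\qquad\text{on }[-A,A].
\end{equation}

\begin{theo}\label{thm:main}
Under Assumptions~\ref{ass:p}--\ref{ass:nov}, for all $N\ge2$ and $n,D_1,D_2\ge1$,
\begin{equation}\label{eq:main1}
\E\big[R_2(\w\h)-R_2(\h^*)\big]\le C\left(\delta^2+\frac{(D_1+D_2)\log(N)}N+\frac1n\right).
\end{equation}
Moreover,
\begin{equation}\label{eq:main2}
\E\big[R_2(\w\h)-R_2(\h^*)\big]\le C\left(\log^2(N)\left(\frac1{D_1^2}+\frac1{D_2^2}\right)+\frac{(D_1+D_2)\log(N)}N+\frac1n\right).
\end{equation}
\end{theo}

The bound \eqref{eq:main2} implies \eqref{eq:DE}. The proof has two parts. Proposition~\ref{prop:approx} shows that the score built from the splines in \eqref{eq:delta} has a small excess risk. Proposition~\ref{prop:estim} shows that, uniformly over the model, the excess risk is at most twice its empirical version plus a small remainder.

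Proposition~\ref{prop:zhang} and Jensen's inequality turn \eqref{eq:main2} into a consistency result.

\begin{coro}
Let $D_1=D_2=D_N$. If $n\to\infty$, $\log(N)/D_N\to0$ and $D_N\log(N)/N\to0$ as $N\to\infty$, then $\E[R(\w g)-R(g^*)]\to0$.
\end{coro}

\section{Rates of convergence}\label{sec:rates}

For $\beta\ge1$ and $\nu=\lceil\beta\rceil-1$, let $\Sigma(\beta,L)$ be the usual H\"older class of $\nu$ times differentiable functions $f$ with $|f^{(\nu)}(x)-f^{(\nu)}(y)|\le L|x-y|^{\beta-\nu}$. In this section, the constants may also depend on the H\"older parameters and on the constants implicit in the hypotheses.

\subsection{General rates of convergence}

Assume that $b_k^*\in\Sigma(\beta_1,L_1)$ for all $k$ and that $\sigma^{*2}\in\Sigma(\beta_2,L_2)$. Let $\beta_{\min}$ and $\beta_{\max}$ be the smaller and the larger of $\beta_1,\beta_2$. As usual in spline approximation, we take $M+1\ge\beta_{\max}$.

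\begin{coro}\label{cor:rate}
If $D_i\asymp N^{1/(2\beta_i+1)}$ for $i=1,2$ and $\Delta_n=\mathrm O(1/N)$, then
\[
\E[R(\w g)-R(g^*)]\le C\rho_N,\qquad\text{where }\ \rho_N=N^{-\beta_{\min}/(2\beta_{\min}+1)}\log^{\beta_{\min}}(N).
\]
\end{coro}

This is Corollary~4.1 of \citet{DE25}, with $\log^{\beta_{\min}}(N)$ in place of $\log^{\beta_{\max}+2}(N)$.

\subsection{Faster rate of convergence}

\begin{coro}\label{cor:fast}
In the setting of Corollary~\ref{cor:rate}, suppose that $K=2$ and that, for some $c>0$,
\begin{equation}\label{eq:margin}
\P\big(0<|\pi_1^*-1/2|\le\varepsilon\big)\le c\,\varepsilon\qquad\text{for all }\varepsilon>0 .
\end{equation}
Then $\E[R(\w g)-R(g^*)]\le C\rho_N^{4/3}$.
\end{coro}

This is the rate of Theorem~4.4 of \citet{DE25}, with a smaller logarithmic factor. Here the margin inequality \eqref{eq:margin} is a hypothesis. Their Proposition~4.3 states a sufficient condition for it when $\sigma^*\equiv1$. That statement concerns the model alone, and we neither use it nor reprove it.

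\section{Adaptive E.R.M.-type classifier}\label{sec:adapt}

For $D=(D_1,D_2)\in[N]^2$, let $\pen(D)=\kappa(D_1+D_2)\log(N)/N$. Let $\w D$ minimize $\w R_2(\w\h_D)+\pen(D)$ over $[N]^2$. The oracle inequality of \citet[Theorem~5.1]{DE25} follows from Proposition~\ref{prop:estim} by Markov's inequality.

\begin{theo}\label{thm:adapt}
There exists $\kappa_0$, depending only on $K$ and $M$, such that for $\kappa\ge\kappa_0$, $N\ge2$ and $n\ge1$,
\[
\E\big[\cE(\w\h_{\w D})\big]\le2\min_{D\in[N]^2}\Big\{\E\Big[\inf_{\h\in\w{\mathbf H}_D}\cE(\h)\Big]+\pen(D)\Big\}+\frac CN .
\]
\end{theo}

In particular, for a fixed $\kappa\ge\kappa_0$, the adaptive classifier attains the rates of Section~\ref{sec:rates} without knowledge of $\beta_1$ and $\beta_2$.

\section{Discussion}\label{sec:disc}

The proof measures the dependence of a score on its parameters in $L^q$ rather than path by path. A direct pathwise bound involves $\sum_i|X_{(i+1)\Delta_n}-X_{i\Delta_n}|$, which is of order $\sqrt n$. In $L^q$, a Riemann sum is a stochastic integral like any other, and $n$ plays no role. The Lipschitz constant may be as large as a fixed power of $N$, since this costs only a fixed number of digits in base $N$. This is why very crude bounds on the splines are enough.

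Theorem~\ref{thm:main} uses no property of the basis other than \eqref{eq:spline}, so it holds for any such partition of unity. We do not claim that the remaining logarithmic factors are optimal.

\newpage
\begin{center}
\Large{\bf Appendix}
\end{center}
\appendix

\section{Technical results}\label{app:tech}

All integrands are progressively measurable for the filtration generated by $Y$ and $W$, and are bounded in every $L^q$, $q<\infty$, uniformly in time. For $q\ge2$, a continuous martingale $(m_t)$ started at $0$ satisfies the Burkholder--Davis--Gundy inequality $\|m_t\|_q\le2\sqrt q\,\|\langle m\rangle_t^{1/2}\|_q$; see \citet{CK91} for the constant. With Minkowski's inequality, this gives
\begin{equation}\label{eq:bdg}
\Big\|\int_s^tV_u\,dW_u\Big\|_q\le2\sqrt{q(t-s)}\,\sup_u\|V_u\|_q .
\end{equation}
For a family $H=(H^k)_{k\in[K]}$ of $\R^2$-valued processes $H^k=(H^{k,1},H^{k,2})$, set
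\[
I(H)=\Big(\int_0^1H_t^{k,1}\,dX_t+\int_0^1H_t^{k,2}\,dt\Big)_{k\in[K]} .
\]

\begin{lemme}[Stability]\label{lem:stab}
For $q\ge2$ and $0\le s\le t\le1$, we have $\|X_t-X_s\|_q\le C\sqrt{q(t-s)}$. Moreover, for every probability vector $\p$ and all families $H,\widetilde H$,
\begin{equation}\label{eq:stab}
\big\|\sm^\p(I(H))-\sm^\p(I(\widetilde H))\big\|_q\le C\sqrt q\,\sup_{k,t}\|H_t^k-\widetilde H_t^k\|_{2q}.
\end{equation}
\end{lemme}

\begin{proof}
The drifts grow at most linearly, so \eqref{eq:bdg} gives
\[
\|X_t-X_s\|_q\le C\int_s^t(1+\|X_u\|_q)\,du+2c_1\sqrt{q(t-s)} .
\]
For $s=0$, Gronwall's lemma yields $\|X_t\|_q\le C\sqrt q$. Substituting this bound back proves the first claim.

Next, expand $dX_t$ by \eqref{eq:model}. By the Cauchy--Schwarz inequality and \eqref{eq:bdg},
\[
\|I(H)\|_q\le K\Big(\sup_t\|b_Y^*(X_t)\|_{2q}+2c_1\sqrt q+1\Big)\sup_{k,t}\|H_t^k\|_{2q}\le C\sqrt q\,\sup_{k,t}\|H^k_t\|_{2q}.
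\]
This implies \eqref{eq:stab}, because $I$ is linear and the partial derivatives $\partial_i\,\sm_k^\p=\sm^\p_k\,(\one_{\{i=k\}}-\sm^\p_i)$ lie in $[-1,1]$.
\end{proof}

For completeness, we recall the proofs of the two known facts of Section~\ref{sec:model}.

\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
Under $\P_k=\P(\cdot\mid Y=k)$, the variable $e^{-F_k^*}$ is the stochastic exponential of $-\int(b_k^*/\sigma^*)(X_t)\,dW_t$ at time $1$. By the theorems of Novikov and Girsanov, $e^{-F_k^*}\P_k$ is a probability under which $X$ solves \eqref{eq:model} with zero drift. The law $Q$ of that solution does not depend on $k$. Thus the law of $X$ given $Y=k$ has density $e^{F_k^*}$ with respect to $Q$, and Bayes' formula concludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zhang}]
Let $i=g^*(X)$, $k=g_\h(X)$ and $\Gamma=\pi_i^*-\pi_k^*$, so that $R(g_\h)-R(g^*)=\E\Gamma$. Since $h_k\ge h_i$,
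\begin{equation}\label{eq:gamma}
0\le2\Gamma\le(h_i^*-h_i)-(h_k^*-h_k)\le\sqrt2\,|\h-\h^*| .
\end{equation}
Take expectations and use \eqref{eq:excess}.
\end{proof}

\section{Proofs of Section~\ref{sec:erm}}\label{app:main}

Let $\phi(b,s)=(b/s,\,-b^2/(2s))$ and $\underline t=\lfloor nt\rfloor/n$. Both $\F^*$ and $\bar\F_{\bb,\sigma^2}$ have the form $I(H)$, with respectively
\[
H_t^k=\phi\big(b_k^*(X_t),\sigma^{*2}(X_t)\big)\qquad\text{and}\qquad H_t^k=\phi\big(b_k(X_{\underline t}),\sigma^2(X_{\underline t})\big).
\]
For $r\ge1$, both partial derivatives of $\phi$ have norm at most $2r^4$ on the convex set $\{|b|\le r,\ s\ge1/r\}$. On this set, therefore,
\begin{equation}\label{eq:phi}
|\phi(b,s)-\phi(b',s')|\le2r^4\big(|b-b'|+|s-s'|\big).
\end{equation}

Let $\Lambda_\h=|Z-\h(X)|^2-|Z-\h^*(X)|^2$ be the excess loss. Its mean is $\cE(\h)$, and its average over the sample is $\w\cE(\h):=\w R_2(\h)-\w R_2(\h^*)$. The term $\w R_2(\h^*)$ involves the complete paths $X^j$ and is used only in the analysis. The vector $Z$ and all the scores below take values in the same simplex, of diameter $\sqrt8$. Hence
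\begin{equation}\label{eq:loss}
|\Lambda_\h|\le8,\qquad|\Lambda_\h-\Lambda_{\h'}|\le\sqrt{32}\,|\h(X)-\h'(X)|,\qquad\E\Lambda_\h^2\le32\,\cE(\h).
\end{equation}
The third bound follows from the second, with $\h'=\h^*$, and from \eqref{eq:excess}.

\subsection{Approximation term}

Take $\bar\bb$ and $\bar s$ as in \eqref{eq:delta}, and set $\bar\sigma^2=\max(\bar s,1/A)$ and $\bar\h=\h_{\bar\bb,\bar\sigma^2,\w\p}\in\w{\mathbf H}_{D_1,D_2}$.

\begin{prop}\label{prop:approx}
For $N\ge N_0$, we have $\E[\cE(\bar\h)]\le C(\delta^2+1/n+1/N)$.
\end{prop}

\begin{proof}
Since $\cE(\bar\h)\le8$, we may assume that $\delta\le c_0^2/2$. Then $\bar s\ge c_0^2/2\ge1/A$ on $[-A,A]$, so $\bar\sigma^2=\bar s$ there. For all $x,y\in\R$,
\[
\big|\phi(\bar b_k(x),\bar\sigma^2(x))-\phi(b_k^*(y),\sigma^{*2}(y))\big|\le C(1+|x|+|y|)^4\Big(\delta+|x-y|+\frac{e^{|x|}}N\Big).
\]
Indeed, for $|x|\le A$ this follows from \eqref{eq:phi} with $r=C(1+|x|+|y|)$. For $|x|>A$ we have $\bar b_k(x)=0$, so the left side is at most $C(1+|y|)^2$, while $e^{|x|}/N\ge1$.

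Take $x=X_{\underline t}$ and $y=X_t$. By Lemma~\ref{lem:stab}, the factor $(1+|x|+|y|)^4$ is bounded in $L^8$, and
\[
\|x-y\|_8\le\frac C{\sqrt n},\qquad\|e^{|x|}\|_8\le1+\sum_{m\ge1}\frac{(C\sqrt m)^m}{m!}\le C .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:stab} with $q=2$, applied conditionally on $\w\p$,
\begin{equation}\label{eq:A1}
\big\|\sm^{\w\p}(\bar\F_{\bar\bb,\bar\sigma^2})-\sm^{\w\p}(\F^*)\big\|_2\le C\big(\delta+n^{-1/2}+N^{-1}\big).
\end{equation}

It remains to change the weights. Put $w_k=\pi_k^*\,\w p_k/p_k^*$, so that $\sm^{\w\p}(\F^*)=w/|w|_1$ by Proposition~\ref{prop:bayes}. The $\ell^1$ distance from $w$ to $w/|w|_1$ is $\big||w|_1-1\big|\le|w-\pi^*|_1$. The triangle inequality and Jensen's inequality give
\begin{equation}\label{eq:A2}
\big|\sm^{\w\p}(\F^*)-\pi^*\big|^2\le4|w-\pi^*|_1^2\le4\sum_{k}\pi_k^*\Big(\frac{\w p_k}{p_k^*}-1\Big)^2 .
\end{equation}
As $\w\p$ is independent of $X$ and $\E\pi_k^*=p_k^*$, the right side has mean $4(K-1)/N$. We conclude by \eqref{eq:excess}, \eqref{eq:A1} and \eqref{eq:A2}.
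\end{proof}

\subsection{Estimation term}

Fix a probability vector $\p$, and let $d=K(D_1+M)+D_2+M$. We read a point $\theta\in\Theta=[-N,N]^d$ as the list of coefficients of splines $b_1,\ldots,b_K$ and $s$. Set
\[
\h_\theta=\h_{\bb,\max(s,1/A),\p},\qquad G(\theta)=\cE(\h_\theta)-2\w\cE(\h_\theta),\qquad U=\sup_{\theta\in\Theta}G(\theta)_+ .
\]
The function $G$ is continuous, by dominated convergence.

\begin{prop}\label{prop:estim}
Let $q=d\log(N)$. For $N\ge N_0$, we have $\|U\|_q\le C_0\,q/N$, where $C_0$ is an absolute constant.
\end{prop}

\begin{proof}
\emph{One point.} By \eqref{eq:loss} and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\[
\E e^{-\Lambda_\h/64}\le1-\cE(\h)/128\le e^{-\cE(\h)/128}.
\]
By independence of the $N$ observations, $\E e^{NG(\theta)/128}\le1$. Since $x_+\le qe^{x/q}$, it follows that
\begin{equation}\label{eq:point}
\|G(\theta)_+\|_q\le128\,q/N .
\end{equation}

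\emph{Two points.} By \eqref{eq:spline}, we have $|b_k|\le N$, and replacing $\theta$ by $\theta'$ moves $b_k$ and $\max(s,1/A)$ by at most $|\theta-\theta'|_\infty$. Also $\max(s,1/A)\ge1/N$. We apply in turn Minkowski's inequality, \eqref{eq:loss}, \eqref{eq:stab}, and \eqref{eq:phi} with $r=N$:
\begin{equation}\label{eq:incr}
\|G(\theta)-G(\theta')\|_q\le3\|\Lambda_{\h_\theta}-\Lambda_{\h_{\theta'}}\|_q\le C\sqrt q\,N^4|\theta-\theta'|_\infty .
\end{equation}

\emph{All points.} Let $\theta^{(m)}=N^{-m}\lfloor N^m\theta\rfloor\in\Theta$ be $\theta$ rounded down, coordinatewise, to $m$ digits in base $N$. By continuity,
\[
G(\theta)=G(\theta^{(6)})+\sum_{m\ge6}\big(G(\theta^{(m+1)})-G(\theta^{(m)})\big).
\]
As $\theta$ varies, $\theta^{(m)}$ takes $(2N^{m+1}+1)^d\le e^{(m+2)q}$ values. Moreover, $\theta^{(m+1)}$ determines $\theta^{(m)}$, and $|\theta^{(m+1)}-\theta^{(m)}|_\infty\le N^{-m}$. Bounding a maximum of $q$-th powers by their sum gives $\|\max_{i\le J}|V_i|\|_q\le J^{1/q}\max_i\|V_i\|_q$ for any variables $V_1,\ldots,V_J$. We apply this to each term, with \eqref{eq:point} and \eqref{eq:incr}. As $N\ge3>e$, we get
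\[
\|U\|_q\le128\,e^8\,\frac qN+C\sqrt q\sum_{m\ge6}e^{m+3}N^{4-m}\le128\,e^8\,\frac qN+\frac{C\sqrt q}{N^2}.
\]
The last term is at most $q/N$ for $N\ge N_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Since $\cE(\w\h)\le8$, both bounds are trivial unless $N\ge N_0$ and $D_1,D_2\le N$. In that case every admissible spline coefficient is at most $\sqrt{(N+M)A^3}\le N$ in absolute value. Thus $\w{\mathbf H}_{D_1,D_2}\subset\{\h_\theta:\theta\in\Theta\}$, with $\p=\w\p$. By the definitions of $U$ and $\w\h$,
\[
\cE(\w\h)\le2\w\cE(\w\h)+U\le2\w\cE(\bar\h)+U .
\]
Given $\w\p$, the score $\bar\h$ is fixed, so $\w\cE(\bar\h)$ has mean $\cE(\bar\h)$. Also, $U$ has mean at most $C_0\,d\log(N)/N$ by Proposition~\ref{prop:estim}. Since $d\le K(M+1)(D_1+D_2)$, Proposition~\ref{prop:approx} gives \eqref{eq:main1}.

For \eqref{eq:main2}, let $f$ be one of $b_1^*,\ldots,b_K^*,\sigma^{*2}$, let $D$ be the corresponding dimension, and put $\bar f=\sum_\ell f(u_\ell)B_\ell$. For $N\ge N_0$ we have $|f(u_\ell)|\le CA\le A^{3/2}$, so $\bar f\in\cS_D$. By \eqref{eq:spline}, for $|x|\le A$,
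\[
|\bar f(x)-f(x)|\le\sum_\ell|f(u_\ell)-f(x)|\,B_\ell(x)\le2L_0(M+1)A/D .
\]
Hence $\delta\le C\log(N)/\min(D_1,D_2)$, and \eqref{eq:main2} follows from \eqref{eq:main1}.
\end{proof}

\section{Proofs of Section~\ref{sec:rates}}

\subsection{Proof of Corollary~\ref{cor:rate}}\label{app:rate}

\begin{proof}
We use the classical spline quasi-interpolant (\citealp{LS75}; \citealp[Chapter~14]{GKKW}). There are linear functionals $\lambda_\ell$, with
\[
|\lambda_\ell(f)|\le C_M\sup_{[u_\ell,u_{\ell+M+1}]}|f|
\]
and $C_M$ depending only on $M$, such that $Tf=\sum_\ell\lambda_\ell(f)B_\ell$ equals $f$ on $[-A,A]$ for every polynomial $f$ of degree at most $M$.

Let $f\in\Sigma(\beta,L)$ be one of $b_1^*,\ldots,b_K^*,\sigma^{*2}$. Then $|\lambda_\ell(f)|\le CA$, so $Tf\in\cS_D$ for $N\ge N_0$. For $|x|\le A$, let $P$ be the Taylor polynomial of $f$ at $x$, of degree $\lceil\beta\rceil-1\le M$. By \eqref{eq:spline},
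\[
|Tf(x)-f(x)|=|T(f-P)(x)|\le C_ML\big(2(M+1)A/D\big)^\beta .
\]
Thus $\delta\le C\max_i(A/D_i)^{\beta_i}\le C\rho_N$, and \eqref{eq:main1} gives $\E[\cE(\w\h)]\le C\rho_N^2$. This last bound is trivial for $N<N_0$. Proposition~\ref{prop:zhang} and Jensen's inequality conclude.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:fast}}

\begin{proof}
This is the usual comparison argument \citep{BJM06,AT07}. For $K=2$, the variable $\Gamma$ in \eqref{eq:gamma} equals $0$ or $|2\pi_1^*-1|$. By \eqref{eq:margin} and \eqref{eq:gamma}, for every $\varepsilon>0$,
\[
R(g_\h)-R(g^*)=\E\Gamma\le\varepsilon\,\P(0<\Gamma\le\varepsilon)+\frac{\E\Gamma^2}\varepsilon\le c\,\varepsilon^2+\frac{\cE(\h)}\varepsilon .
\]
Optimizing in $\varepsilon$ gives the bound $C\cE(\h)^{2/3}$. Apply it to $\w\h$, and use Jensen's inequality together with $\E[\cE(\w\h)]\le C\rho_N^2$.
\end{proof}

\section{Proofs of Section~\ref{sec:adapt}}

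\subsection{Proof of Theorem~\ref{thm:adapt}}

\begin{proof}
We may assume that $N\ge N_0$, and we work conditionally on $\w\p$. Let $d_D$, $q_D$ and $U_D$ be the quantities of Proposition~\ref{prop:estim} for the model $D\in[N]^2$. Take $\kappa_0=eC_0K(M+1)/2$, so that $2\,\pen(D)\ge e\|U_D\|_{q_D}$. Markov's inequality gives
\[
\P\big(U_D>2\,\pen(D)\big)\le e^{-q_D}=N^{-d_D}\le N^{-3}.
\]
There are $N^2$ models, and $U_D\le24$ by \eqref{eq:loss}. Hence $\E[U_{\w D}-2\,\pen(\w D)]\le24/N$. For any $D$ and any $\h\in\w{\mathbf H}_D$, the definition of $\w D$ gives
\[
\cE(\w\h_{\w D})\le2\w\cE(\w\h_{\w D})+U_{\w D}\le2\w\cE(\h)+2\,\pen(D)+U_{\w D}-2\,\pen(\w D).
\]
Take the conditional expectation, then the infimum over $\h$, and finally average over $\w\p$.
\end{proof}

For $D_i=\lceil N^{1/(2\beta_i+1)}\rceil$, Proposition~\ref{prop:approx} and the bound on $\delta$ in Appendix~\ref{app:rate} show that the right side in Theorem~\ref{thm:adapt} is at most $C(1+\kappa)\rho_N^2$. This gives the adaptive rates announced in Section~\ref{sec:adapt}.

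\end{document}
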